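# Escaping exponentially many local minimizers with inertial inexact forward–backward methods: a dimension-free analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we prove that inertia carries a forward–backward method across the spurious local minimizers of a high-dimensional objective. The objective is a benign function of $n$ variables, for instance a strongly convex one, plus $O(n)$ arbitrary smooth terms of height $h$ and bounded slope, each acting on a few linear features. Such a perturbation can have total height of order $hn$, create exponentially many local minimizers, and stop the non-inertial method next to its starting point. We introduce an abstract inertial scheme and show that the perturbation has almost no cumulative effect on its trajectories. We then apply it to the algorithm i²Piano, with backtracking, a nonsmooth convex term and an inexact proximal step. Suppose that $h$ is below a threshold independent of $n$. Then, from a random starting pair and with no further randomness, the algorithm comes within $\varepsilon n$ of the global minimum in a number of iterations independent of $n$. The probability of failure is exponentially small in $n$. For smooth problems its worst-case order is $h^{\Theta(\varepsilon n)}$. As a consequence, one starting pair serves exponentially many objectives at once.

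## 1 Introduction

Many variational models in imaging and learning lead to problems of the form

$$\min_{x\in\mathbb R^n} f(x),\qquad f=f_0+f_1, \tag{1}$$

with $f_0$ smooth and $f_1$ convex. Under the Kurdyka–Łojasiewicz (KL) inequality, bounded sequences generated by descent methods converge to a stationary point [3]. The same holds for iPiano [15], a proximal version of the Heavy-Ball method [17], and for the inexact algorithms i²Piano and iPila of Bonettini, Ochs, Prato and Rebegoldi [1]. These results say nothing about the quality of the limit, and they are the same with and without inertia.

Yet inertia is also used in the hope of reaching a better limit. The authors of [1] point to the potential of their algorithms to escape local minimizers, without proving a result of this kind. The hope is supported by low-dimensional examples [4, 12, 15], and the Heavy-Ball method is known to avoid strict saddle points [16]. Gradient flows, in contrast, are pinned by small oscillations of the energy [2], although gradient descent with large steps can become chaotic on some multiscale functions [14].

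For arbitrary perturbations of a benign function, guarantees are available for methods that inject noise at every step, such as simulated annealing [6] and randomized smoothing [11]. In those results, the admissible ratio between the height of the perturbation and the target accuracy tends to zero as the dimension grows. For unstructured perturbations this is unavoidable with polynomially many function evaluations [18].

The aim of this paper is to prove the escape property at the scale of imaging problems. There the objective is a sum of about $n$ local terms, accuracy is measured per pixel, and every term may contribute its own local minimizers. We consider

$$f=F+g,\qquad g(x)=\sum_{i=1}^N g_i(M_ix), \tag{2}$$

where $F$ is benign, each $M_i$ extracts a patch or a few filter responses, and the $g_i$ are arbitrary functions of height $h$ and bounded slope. The algorithm is not told the decomposition. For fixed $h$, the perturbation $g$ need not be small in any norm as $n$ grows. We know of no earlier result in which a noise-free inertial method overcomes a number of arbitrary nonconvex terms proportional to the dimension.

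Our contributions are of two types.

(i) We give an abstract inertial scheme, and we prove that the cumulative effect of $\nabla g$ on its trajectories is negligible outside an exponentially unlikely event (Theorem 6).

(ii) We show that an implementation of i²Piano belongs to the scheme and reaches $f\le\inf f+\varepsilon n$, with constants independent of $n$ (Theorem 8). The tolerance allowed by i²Piano is essential to our treatment of the nonsmooth term. For smooth problems we prove a matching lower bound on the failure probability. We also show that no hypothesis involving only the total height, slope and curvature of $g$ could give the result (Proposition 11).

Two ideas come from other fields. That transport with dispersed velocities averages out an oscillating force is the principle of velocity averaging in kinetic theory [9, 10]; see [8] for estimates along trajectories. Those results concern a fixed dimension. That a superexponential estimate survives a change of measure of size $e^{Cn}$ is a standard device in the theory of hydrodynamic limits [13]. We connect the two by means of the Brascamp–Lieb inequality.

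Section 2 collects the tools, and Section 3 analyses the abstract scheme. Section 4 describes the algorithm and states the main results, whose proofs are in the Appendix. Section 5 gives the lower bounds.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue measure. A single number $\Lambda\ge1$ bounds all the structural constants. The letters $C,c$, with or without numerical indices, denote positive constants that depend only on $\Lambda$. In particular, they never depend on $n$, $N$, the height $h\in(0,1)$, or the Lipschitz constant $L\ge1$. We assume the following throughout.

**[A1]** $M_1,\dots,M_N\in\mathbb R^{m\times n}$ satisfy $m\le\Lambda$, $\;M_iM_i^T=I_m$ and $\sum_iM_i^TM_i\preceq\Lambda I_n$.

**[A2]** Each $g_i:\mathbb R^m\to\mathbb R$ has an $L$-Lipschitz gradient and satisfies $|g_i|\le h$ and $\|\nabla g_i\|\le\Lambda$.

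Assumption [A1] holds if the $M_i$ extract patches of $m\le\Lambda$ pixels and each pixel lies in at most $\Lambda$ patches. It also holds, with $m=1$, for the rows of a matrix with unit rows and norm at most $\sqrt\Lambda$. Taking traces and adjoints in [A1] gives

$$N\le\Lambda n,\qquad \Big\|\sum_iM_i^Tw_i\Big\|^2\le\Lambda\sum_i\|w_i\|^2\quad\text{for all }w_i\in\mathbb R^m. \tag{3}$$

From now on, $\xi$ and $\zeta$ are independent standard Gaussian vectors in $\mathbb R^m$. For a bounded function $u$, set $u^{[\sigma]}(y)=\mathbb E\,u(y+\sigma\xi)$. Then $\nabla u^{[\sigma]}(y)=\sigma^{-1}\mathbb E[u(y+\sigma\xi)\xi]$, so

$$\|\nabla u^{[\sigma]}(y)\|\le\sigma^{-1}\sup|u|. \tag{4}$$

We use the geometric Brascamp–Lieb inequality [5, 7, 19] in its Gaussian form.

**Lemma 1.** *Let $P_i:\mathbb R^d\to\mathbb R^{d_i}$ be linear maps with $P_iP_i^T=I_{d_i}$, and let $t_i>0$ satisfy $\sum_it_iP_i^TP_i\preceq I_d$. If $Z$ is standard Gaussian in $\mathbb R^d$ and the functions $\varphi_i\ge0$ are Borel, then*

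$$\mathbb E\prod_i\varphi_i(P_iZ)^{t_i}\le\prod_i\big(\mathbb E\,\varphi_i(P_iZ)\big)^{t_i}.$$

The inequality is usually stated for $\sum_it_iP_i^TP_i=I_d$. The version above follows by diagonalizing the difference and attaching the function $1$ to each of the resulting rank-one terms.

**Lemma 2.** *Let $\chi_i:\mathbb R^{2m}\to[0,1]$ be Borel functions with $\mathbb E\chi_i(\xi,\zeta)\le a\lambda$, where $a>0$ and $0<\lambda\le1$. For all $A,\rho>0$,*

$$\operatorname{vol}\Big\{(x,v):\|(x,v)\|\le A\sqrt n,\ \sum_i\chi_i(M_ix,M_iv)\ge\rho n\Big\}\le\big(2\pi(1+a)e^{A^2/2}\big)^n\lambda^{\rho n/\Lambda}.$$

*Proof.* Apply Lemma 1 with $P_i(x,v)=(M_ix,M_iv)$, $t_i=1/\Lambda$ and $\varphi_i=\lambda^{-\chi_i}$. By convexity, $\varphi_i\le1+\chi_i/\lambda$. Hence, using (3),

$$\mathbb E\,\lambda^{-\sum_i\chi_i(P_iZ)/\Lambda}\le(1+a)^{N/\Lambda}\le(1+a)^n.$$

By Markov's inequality, the set in the statement has Gaussian measure at most $(1+a)^n\lambda^{\rho n/\Lambda}$. On this set, the Gaussian density is at least $(2\pi)^{-n}e^{-A^2n/2}$. ∎

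## 3 Abstract inertial scheme

The following conditions concern a random trajectory of positions and velocities. They do not refer to an objective function.

**Condition 3 (Abstract inertial scheme).** Let $s\in(0,1)$, let $A,D\ge1$, and let $K\ge1$ be an integer. Consider an event $E$ and random vectors $z^{(k)}=(x^{(k)},v^{(k)})\in\mathbb R^{2n}$, $0\le k\le K$, with the following properties.

**[H1]** On $E$, for all $k<K$,
$$x^{(k+1)}=x^{(k)}+sv^{(k+1)},\qquad\|v^{(k+1)}-v^{(k)}\|\le sA\sqrt n.$$

**[H2]** On $E$, $\|z^{(k)}\|\le A\sqrt n$ for all $k\le K$.

**[H3]** For all $k\le K$ and all Borel sets $S\subset\mathbb R^{2n}$,
$$\mathbb P\big(E\cap\{z^{(k)}\in S\}\big)\le De^{A^2n}\operatorname{vol}(S).$$

The conditions play different roles.

- Condition [H1] expresses inertia. With time step $s$, the root mean square acceleration of the coordinates is bounded.
- Condition [H2] is the corresponding bound on positions and velocities.
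- Condition [H3] limits the concentration of the law of the iterates. The factor $e^{A^2n}$ will account for friction and the factor $D$ for backtracking. No independence between coordinates is assumed.

We call a differentiable function $u:\mathbb R^n\to\mathbb R$ *$r$-negligible* along the trajectory if

$$\Big\|s\sum_{j=k}^{k'-1}\nabla u(x^{(j)})\Big\|\le\big(1+s(k'-k)\big)\sqrt{rn}\qquad\text{for all }0\le k\le k'\le K. \tag{5}$$

The gradient of $g$ may have norm of order $\sqrt n$ at every iterate. For small $r$, (5) is therefore a statement about cancellation. We first prove cancellation for one term along a random line.

**Lemma 4.** *Let $0<s\le\eta\le1$ and $b=\lceil\eta^{3/4}/s\rceil$. If $u\in C^1(\mathbb R^m)$ satisfies $|u|\le B\eta$ and $\|\nabla u\|\le B$, then*

$$\mathbb E\Big\|\frac1b\sum_{j=0}^{b-1}\nabla u(\xi+js\zeta)\Big\|^2\le7B^2\eta^{1/8}.$$

*Proof.* Set $Y_j=\xi+js\zeta$, and note that $js\le1$ for $j<b$. Let $l\ne j$. Conditionally on $Y_j$, the vector $Y_l$ is Gaussian with covariance $\sigma^2I_m$, where

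$$\sigma^2=\frac{(l-j)^2s^2}{1+j^2s^2}\ge\frac{(l-j)^2s^2}2.$$

By (4),

$$\big|\mathbb E\langle\nabla u(Y_j),\nabla u(Y_l)\rangle\big|\le B^2\min\Big\{1,\frac{2\eta}{s|l-j|}\Big\}\le B^2\sqrt{\frac{2\eta}{s|l-j|}}.$$

Summing over $j$ and $l$, including the diagonal terms, bounds the expectation in the statement by

$$B^2\Big(\frac1b+4\sqrt{\frac{2\eta}{bs}}\Big)\le B^2\big(\eta^{1/4}+6\eta^{1/8}\big).\qquad∎$$

Next we treat all the terms together, under a restriction on their curvature.

**Lemma 5.** *Let Condition 3 hold, let $s\le\eta<1$, and set $B=2\Lambda^2$. Let $u(x)=\sum_iu_i(M_ix)$, where $|u_i|\le B\eta$, $\|\nabla u_i\|\le B$, and $\nabla u_i$ is $B\eta^{-5/4}$-Lipschitz. There exist $C_1,c_1$ such that, if $0<r\le1$ and $r\log(1/\eta)\ge C_1A^2$, then*

$$\mathbb P\big(E\cap\{u\text{ is not }r\text{-negligible}\}\big)\le KD\,\eta^{c_1rn}.$$

*Proof.* With $b$ as in Lemma 4, define

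$$\chi_i(y,w)=B^{-2}\Big\|\frac1b\sum_{j=0}^{b-1}\nabla u_i(y+jsw)\Big\|^2\in[0,1].$$

Let $S$ be the set in Lemma 2 with $\rho=r/(4\Lambda B^2)$. By Lemma 4, we may take $a=7$ and $\lambda=\eta^{1/8}$. Since $16\pi<e^4$, condition [H3] gives

$$\mathbb P\big(E\cap\{z^{(k)}\in S\text{ for some }k<K\}\big)\le KD\,e^{6A^2n}\eta^{rn/(32\Lambda^2B^2)}.$$

For $C_1$ large, this is at most $KD\eta^{c_1rn}$ with $c_1=1/(64\Lambda^2B^2)$. Moreover, $\eta^{1/4}\le4/\log(1/\eta)\le4r/(C_1A^2)$. We may therefore also assume that

$$\Lambda BA\,\eta^{1/4}\le\tfrac12\sqrt r. \tag{6}$$

It remains to prove (5) when $E$ occurs and $z^{(k)}\notin S$ for all $k<K$. Let $k+b\le K$. By [H2], (3) and the definition of $S$,

$$\Big\|\frac1b\sum_{j=0}^{b-1}\nabla u(x^{(k)}+jsv^{(k)})\Big\|\le\tfrac12\sqrt{rn}.$$

By [H1], for $j<b$,

$$\|x^{(k+j)}-x^{(k)}-jsv^{(k)}\|\le(js)^2A\sqrt n\le\eta^{3/2}A\sqrt n.$$

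By [A1] and (3), $\nabla u$ is $\Lambda B\eta^{-5/4}$-Lipschitz. Combining these facts with (6), we obtain

$$\Big\|s\sum_{j=0}^{b-1}\nabla u(x^{(k+j)})\Big\|\le bs\sqrt{rn}.$$

Now split the sum in (5) into blocks of $b$ terms and a remainder of at most $b-1$ terms. By (3), $\|\nabla u\|\le\Lambda B\sqrt n$. The remainder thus contributes at most $\eta^{3/4}\Lambda B\sqrt n\le\sqrt{rn}$. ∎

The restriction on the curvature is removed by a decomposition into scales. The scales must decrease doubly exponentially, because the gain in Lemma 5 is only logarithmic in $\eta$.

**Theorem 6.** *Let [A1], [A2] and Condition 3 hold, with $s\le\min\{h,1/L\}$. There exist $C_2,c_2$ such that, if $0<r\le1$ and $r\log(1/h)\ge C_2A^2$, then*

$$\mathbb P\big(E\cap\{g\text{ is not }r\text{-negligible}\}\big)\le KD\,h^{c_2rn}.$$

*Proof.* Set $h_j=h^{(5/4)^j}$, and let $J\ge0$ be the largest index with $h_J\ge s$. Then $L\le1/s<1/h_{J+1}$. Define

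$$g_{i,0}=0,\qquad g_{i,j}=g_i^{[h_j]}\quad(1\le j\le J),\qquad g_{i,J+1}=g_i.$$

For $0\le j\le J+1$, we have $|g_{i,j}-g_i|\le\Lambda\sqrt m\,h_j$ and $\|\nabla g_{i,j}\|\le\Lambda$. Also, $\nabla g_{i,j}$ is $(\Lambda/h_j)$-Lipschitz. For $1\le j\le J$, this last fact follows by applying (4) to the directional derivatives of $g_i$.

Hence, for $0\le j\le J$, the function

$$U_j(x)=\sum_i(g_{i,j+1}-g_{i,j})(M_ix)$$

has the form required in Lemma 5 with $\eta=h_j$. Moreover, $g=\sum_{j=0}^JU_j$.

Set $r_j=(9/10)^jr/400$. Then $\sum_j\sqrt{r_j}\le\sqrt r$, so $g$ is $r$-negligible whenever each $U_j$ is $r_j$-negligible. For $C_2\ge400C_1$,

$$r_j\log(1/h_j)=(9/8)^j\,\frac{r\log(1/h)}{400}\ge C_1A^2,$$

so Lemma 5 applies to every $U_j$. Put $y=h^{c_1rn/400}$, which is at most $2^{-8}$ for $C_2$ large. The probability to be estimated is at most

$$KD\sum_{j\ge0}y^{(9/8)^j}\le KD\sum_{j\ge0}y^{1+j/8}\le2KDy\le KD\sqrt y.\qquad∎$$

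## 4 Applications of the abstract scheme

We return to problem (1), with

$$f_0=F_0+g,\qquad f_1(x)=\sum_{i=1}^N\psi_i(M_ix),\qquad F=F_0+f_1,\qquad F^*=\inf F.$$

Some of the $g_i$ and $\psi_i$ may vanish, so the two sums need not involve the same operators. Total Variation, and the $\ell_1$ discrepancy with a blurring kernel of fixed size, have the form of $f_1$. We add the following assumptions.

**[A3]** Each $\psi_i:\mathbb R^m\to\mathbb R$ is convex and $\Lambda$-Lipschitz. The gradient of $f_0$ is $L$-Lipschitz. Moreover, $\|\nabla F_0(x)\|\le\Lambda(\sqrt n+\|x\|)$ for all $x$, and $F(0)-F^*\le\Lambda n$.

**[A4]** The starting pair $z^{(0)}=(x^{(0)},v^{(0)})$ is random, has a density bounded by $\Lambda^{2n}$, and satisfies $\|z^{(0)}\|\le\Lambda\sqrt n$.

For example, one may take any pair with bounded entries and add to each entry an independent uniform perturbation of fixed size. The last assumption says that $F$ is benign at the target accuracy $\varepsilon$.

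**[A5]** There is a $\Lambda$-Lipschitz map $W:\mathbb R^n\to\mathbb R^n$ such that, for all $x$ and all $d\in\nabla F_0(x)+\partial f_1(x)$,

$$\langle d,W(x)\rangle\ge F(x)-F^*,\qquad\|W(x)\|^2\le\Lambda\big(F(x)-F^*+\varepsilon n\big).$$

**Remark 1.** Assumption [A5] holds with $\Lambda$ independent of $\varepsilon$ in two standard cases.

- $F$ is convex and grows quadratically away from its set $X^*$ of minimizers. Take $W(x)=x-\operatorname{proj}_{X^*}(x)$.
- $F$ has a Lipschitz gradient and satisfies the Polyak–Łojasiewicz inequality. Take for $W$ a multiple of $\nabla F$.

If $F$ is convex and satisfies only $\operatorname{dist}(x,X^*)^2\le\Lambda_0(F(x)-F^*+n)$ with $\Lambda_0\ge1$, then [A5] holds with $\Lambda=\Lambda_0/\varepsilon$. The constants below then depend on $\varepsilon$, but still not on $n$.

### 4.1 i²Piano with an explicit trial point

At iteration $k$, i²Piano approximately minimizes

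$$Q_k(y)=f_1(y)-f_1(x^{(k)})+\Big\langle\nabla f_0(x^{(k)})-\frac{\beta_k}{\alpha_k}(x^{(k)}-x^{(k-1)}),\,y-x^{(k)}\Big\rangle+\frac{\|y-x^{(k)}\|^2}{2\alpha_k}.$$

It may use any point $y$ such that

$$Q_k(y)-\min Q_k\le-\frac\tau2Q_k(y). \tag{7}$$

Given $0<s\le\min\{1/3,h,1/L\}$, we choose the parameters of [1, Algorithm 1] as

$$\gamma=\frac1s,\qquad\delta=\frac1s+\frac1{2s^2},\qquad\tau=s^2,\qquad\omega=1-s.$$

With $\theta=2/(\sqrt{2+\tau}+\sqrt\tau)^2$, the rules of that algorithm reduce to

$$\beta_k=\frac{1+\theta\omega}{2+2s+s^2L_k},\qquad\alpha_k=s^2\beta_k. \tag{8}$$

The exact proximal map of a nonsmooth function can send a set of positive volume to a null set, which is incompatible with [H3]. We use the freedom in (7) to try an explicit step first. Fix Borel selections $\psi_i'$ of $\partial\psi_i$, and set

$$p(x)=\sum_iM_i^T\psi_i'(M_ix)\in\partial f_1(x).$$

**Algorithm 1.** Set $x^{(-1)}=x^{(0)}-sv^{(0)}$ and $L_{-1}=1$. For $k=0,1,\dots$:

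- **Step 1.** Set $L_k=L_{k-1}$.
- **Step 2.** Compute $\alpha_k,\beta_k$ by (8), and the trial point
$$y=x^{(k)}+\beta_k(x^{(k)}-x^{(k-1)})-\alpha_k\big(\nabla f_0(x^{(k)})+p(x^{(k)})\big).$$
- **Step 3.** If $2s\|p(y)-p(x^{(k)})\|>\|y-x^{(k)}\|$, *reject* the trial point and replace $y$ by any point satisfying (7). The dual procedure of [1, Section 4.1.1] can be used for this.
- **Step 4.** If
$$f_0(y)\le f_0(x^{(k)})+\langle\nabla f_0(x^{(k)}),y-x^{(k)}\rangle+\frac{L_k}2\|y-x^{(k)}\|^2,$$
set $x^{(k+1)}=y$. Otherwise, double $L_k$ and return to Step 2.

When $f_1=0$, no trial point is rejected, and Algorithm 1 is the Heavy-Ball method with backtracking.

**Lemma 7.** *A trial point that is not rejected satisfies (7). Hence Algorithm 1 is an instance of i²Piano. Moreover, for every trial value of $L_k$,*

$$L_k\le2L,\qquad1/\beta_k=1+\mu_ks\quad\text{with }1\le\mu_k\le7. \tag{9}$$

*Proof.* The Descent Lemma gives $L_k\le2L\le2/s$. Since $\theta=1+s^2-s\sqrt{2+s^2}\ge1-2s$, we have $1-3s\le\theta\omega\le1$. Thus

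$$1+s\le\frac1{\beta_k}\le\frac{2+4s}{2-3s}\le1+7s.$$

Let $y$ be a trial point that is not rejected. Set $w=(y-x^{(k)})/s$ and $d=p(y)-p(x^{(k)})$. Then $d\in\partial Q_k(y)$ and $\|d\|\le\|w\|/2$. The function $Q_k$ is strongly convex with modulus at least $s^{-2}$. Therefore

$$Q_k(y)-\min Q_k\le\frac{s^2}2\|d\|^2\le\frac{s^2}8\|w\|^2,$$

$$0=Q_k(x^{(k)})\ge Q_k(y)-s\langle d,w\rangle+\frac12\|w\|^2\ge Q_k(y)+\frac14\|w\|^2.$$

These two inequalities give (7) with $\tau=s^2$. ∎

### 4.2 Escape from local minimizers

We can now state the main result. Its proof is given in Appendix A.2.

**Theorem 8.** *There exist $C,c>0$, depending only on $\Lambda$, with the following property. Suppose that [A1]–[A5] hold, that $0<\varepsilon\le1/2$, and that*

$$\varepsilon\log(1/h)\ge C\log(1/\varepsilon). \tag{10}$$

*Then there is an integer $K\le Cs^{-1}\log(1/\varepsilon)$ such that the iterates of Algorithm 1 satisfy*

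$$f(x^{(k)})\le\inf f+\varepsilon n\qquad\text{for all }k\ge K, \tag{11}$$

*outside an event of probability at most*

$$e^{C\log^2(1/s)}\left[h^{c\varepsilon n}+\left(\frac{\varepsilon^{-C}}{\log^{1/4}(1/s)}\right)^{n}\right]. \tag{12}$$

*The second term in the bracket is absent when $f_1=0$. Outside the same event, no trial point is rejected during the first $K$ iterations.*

We may always enlarge $L$ so that $L\ge1/h$, and then take $s=1/L$. The number of iterations is then $O(L\log(1/\varepsilon))$. This is the usual bound for the forward–backward method with stepsize $1/L$ on a strongly convex problem of unit modulus.

**Remark 2.** Suppose that $(x,\rho)\mapsto f(x)+\rho^2/2$ is a KL function and that the iterates are bounded. By [1, Theorem 6] and Lemma 7, they converge to a stationary point $x^*$ of $f$. Theorem 8 adds that $f(x^*)\le\inf f+\varepsilon n$ outside the exceptional event.

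The exponential rate in (12) can be made as large as desired. This allows a union bound over very large families of problems.

**Corollary 9.** *For all $\Lambda\ge1$, $\varepsilon\in(0,1/2]$ and $t>0$, there is $h_0>0$ with the following property. Consider at most $e^{tn}$ objectives satisfying the assumptions [A1]–[A5] with the same $\Lambda$, $L$ and $h\le h_0$. With probability at least $1-e^{C\log^2(1/s)-n}$, one and the same starting pair gives (11) for all of them.*

*Proof.* Recall that $s\le h$. For $h_0$ small, (10) holds and each term in the bracket in (12) is at most $\frac12e^{-(t+1)n}$. Sum over the objectives. ∎

For instance, if $n$ is large enough, one fixed starting pair works for all the $256^n$ problems defined by the possible 8-bit data images.

When $F$ is not benign, the algorithm still behaves on $f$ as it would on $F$. The next result is proved in Appendix A.3.

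**Theorem 10.** *Suppose that [A1]–[A4] hold, that $f_1=0$, and that $\nabla F$ is $\Lambda$-Lipschitz. Let $\bar x^{(k)}$ be the Heavy-Ball iterates for $F$, with the same starting pair and the same $\alpha_k,\beta_k$ as Algorithm 1. For every $T\ge1$ there exist $C_T,c_T>0$, depending only on $\Lambda$ and $T$, such that the following holds. If $0<\varepsilon\le1$ and $\varepsilon\log(1/h)\ge C_T$, then*

$$\mathbb P\Big(\max_{k\le T/s}\|x^{(k)}-\bar x^{(k)}\|^2>\varepsilon n\Big)\le e^{C_T\log^2(1/s)}\,h^{c_T\varepsilon n}.$$

## 5 Illustration and lower bounds

For $h\le1/400$, consider the Rastrigin-type function

$$f(x)=\sum_{j=1}^n\phi(x_j),\qquad\phi(t)=\frac{t^2}2-h\cos\frac{8t}h.$$

It has at least $h^{-n}$ local minimizers. Let $z^{(0)}$ be uniform on $[-1,1]^{2n}$. Then [A1]–[A5] hold with $F(x)=\|x\|^2/2$, $f_1=0$, $\Lambda=8$ and $L=1+64/h$. For comparison, consider also

$$\tilde f(x)=\frac{\|x\|^2}2-nh\cos\frac{8x_1}{h\sqrt n}.$$

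The perturbations $f-F$ and $\tilde f-F$ have the same height $nh$, the same maximal slope $8\sqrt n$, and the same maximal curvature $64/h$.

**Proposition 11.**

*(i) Gradient descent on $f$, with stepsizes at most $1/L$ and any $x^{(0)}\in[-1,1]^n$, satisfies*
$$f(x^{(k)})-\min f\ge\tfrac12\|x^{(0)}\|^2-hn\qquad\text{for all }k.$$

*(ii) For $0<\varepsilon<1/13$, Algorithm 1 applied to $f$ satisfies*
$$\mathbb P\big(f(x^{(k)})>\min f+\varepsilon n\text{ for all }k\big)\ge h^{13\varepsilon n+1}.$$

*(iii) For $n$ large, there is a translate of $[-1,1]^{2n}$ whose uniform law satisfies [A4] and has the following property. From each of its points, Algorithm 1 applied to $\tilde f$ satisfies $\tilde f(x^{(k)})\ge\min\tilde f+n/13$ for all $k$.*

*Proof.* Note first that $\phi(t)-\min\phi\ge t^2/2$.

(i) For $\alpha\le1/L$, the map $t\mapsto t-\alpha\phi'(t)$ is nondecreasing and fixes the zeros of $\phi'$. A coordinate therefore never crosses such a zero. Every subinterval of $[-1,1]$ of length $h$ contains one. Hence $|x_j^{(k)}|\ge|x_j^{(0)}|-h$, and the claim follows.

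(ii) By (8) and (9), a coordinate $t_k$ and its velocity $w_k=(t_k-t_{k-1})/s$ obey

$$(1+\mu_ks)w_{k+1}=w_k-s\phi'(t_k),\qquad\mu_k\ge1\ge sL.$$

Set $e_k=\phi(t_k)+w_k^2/2$. For $\lambda\in[0,1]$, the Descent Lemma gives

$$\phi(t_k+\lambda sw_{k+1})\le P(\lambda):=\phi(t_k)+\lambda s\phi'(t_k)w_{k+1}+\tfrac L2\lambda^2s^2w_{k+1}^2.$$

The function $P$ is convex, $P(0)\le e_k$, and

$$P(1)\le\phi(t_k)+w_kw_{k+1}-w_{k+1}^2\le e_k-\tfrac12w_{k+1}^2.$$

Thus $e_{k+1}\le e_k$, and $\phi\le e_0$ on the whole segment between $t_k$ and $t_{k+1}$.

Suppose now that

$$t_0\in[1/2,1],\qquad\cos(8t_0/h)\ge0,\qquad|w_0|\le\sqrt h/2. \tag{13}$$

Choose $t^*\in[t_0-\pi h/4,t_0)$ with $\cos(8t^*/h)=-1$. Then

$$\phi(t^*)\ge\frac{t_0^2}2+\Big(1-\frac\pi4\Big)h>\frac{t_0^2}2+\frac h8\ge e_0.$$

The coordinate never reaches $t^*$, so $t_k\ge2/5$ and $\phi(t_k)-\min\phi\ge1/13$ for all $k$. The coordinates satisfy (13) independently, each with probability at least $\sqrt h/20\ge h$. It suffices that the first $\lfloor13\varepsilon n\rfloor+1$ of them do so.

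(iii) Choose $\bar t\in(1/2,1)$ with $\cos(8\bar t/h)=1$, and translate the cube by $\bar t\sqrt n$ in the coordinate $x_1$. The variable $t_k=x_1^{(k)}/\sqrt n$ obeys the recursion in (ii). For $n$ large, (13) holds at every point of the translated cube. Finally, $\tilde f(x^{(k)})-\min\tilde f\ge n(\phi(t_k)-\min\phi)$. ∎

Part (i) shows that the escape is due to inertia. Part (ii) shows that the exponent $\varepsilon n\log(1/h)$ in the smooth case of Theorem 8 is optimal up to a constant factor. Part (iii) shows that the local structure in (2) cannot be replaced by global bounds on $g$.

Condition (10) is also optimal, apart from the factor $\log(1/\varepsilon)$. Take $\varepsilon=1/(26\log(1/h))$ and $n\ge2\log(1/h)$, and condition the starting pair on the event used in (ii). The conditional density is at most $4^{-n}e^n\le1$. So [A4] holds, while (11) fails with probability one.

## 6 Conclusions

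We have shown that i²Piano overcomes a number of arbitrary small nonconvex terms proportional to the dimension, with randomness only in its starting pair. Neither the admissible height of the terms nor the number of iterations depends on the dimension. The failure probability decays exponentially, at the optimal rate for smooth problems.

The result has limits. The admissible height is exponentially small in $1/\varepsilon$. Section 5 shows that this is necessary under [A4], but we do not know whether it is necessary for the uniform law on a cube. The inertial parameter must be close to one, which in i²Piano requires a much smaller $\tau$ than in the experiments of [1]. Hard constraints, exact proximal steps on a nonsmooth term, and the algorithm iPila are not covered.

## A Appendix: analysis of Algorithm 1

### A.1 Preliminary results

Set $v^{(k)}=(x^{(k)}-x^{(k-1)})/s$, $z^{(k)}=(x^{(k)},v^{(k)})$ and

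$$\mathcal E_k=f(x^{(k)})-\inf f+\big(\tfrac12+s\big)\|v^{(k)}\|^2.$$

By [1, Proposition 12], at iteration $k$ of i²Piano the quantity $f(x^{(k)})+\delta\|x^{(k)}-x^{(k-1)}\|^2$ decreases by at least $\gamma\|x^{(k)}-x^{(k-1)}\|^2$. With our parameters, this reads

$$\mathcal E_{k+1}\le\mathcal E_k-s\|v^{(k)}\|^2. \tag{14}$$

By (3), $|g|\le\Lambda hn$ and $\|\nabla g\|,\|p\|\le\Lambda^2\sqrt n$. Together with [A3] and [A4], this gives $\mathcal E_0\le Cn$. If no trial point is rejected at iteration $k$, then

$$(1+\mu_ks)v^{(k+1)}=v^{(k)}-s\big(\nabla f_0(x^{(k)})+p(x^{(k)})\big). \tag{15}$$

The next lemma will show that rejections are rare.

**Lemma 12.** *Let $\psi:\mathbb R^m\to\mathbb R$ be convex and $\Lambda$-Lipschitz, and let $\psi'$ be a Borel selection of $\partial\psi$. Then*

$$\mathbb E\|\psi'(\xi)-\psi'(\xi-s\zeta)\|\le4\Lambda m^{3/2}\sqrt s.$$

*Proof.* Almost everywhere, $\psi'=\nabla\psi$. Let $e_j$ be a coordinate vector, and set $\sigma=\sqrt s$ and $q(y)=(\psi(y+\sigma e_j)-\psi(y))/\sigma$. By convexity, almost everywhere,

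$$0\le q(y)-\partial_j\psi(y)\le\partial_j\psi(y+\sigma e_j)-\partial_j\psi(y).$$

Along a line parallel to $e_j$, the function $\partial_j\psi$ is monotone and bounded by $\Lambda$. The right-hand side therefore has integral at most $2\Lambda\sigma$ along the line. Both $Y=\xi$ and $Y=\xi-s\zeta$ have independent coordinates with densities at most $1/2$. In both cases, $\mathbb E|q(Y)-\partial_j\psi(Y)|\le\Lambda\sigma$.

Since $q$ is $(2\Lambda/\sigma)$-Lipschitz,

$$\mathbb E|\partial_j\psi(\xi)-\partial_j\psi(\xi-s\zeta)|\le2\Lambda\sigma+\frac{2\Lambda s\sqrt m}\sigma\le4\Lambda\sqrt{ms}.$$

Summing over $j$ completes the proof. ∎

**Proposition 13.** *Suppose that [A1]–[A4] hold. Let $K\ge1$ and $T\ge\max\{1,Ks\}$. Let $E$ be the event that no trial point is rejected in iterations $0,\dots,K-1$. Then Condition 3 holds with*

$$A^2=C_3T,\qquad D=(K+1)^{\log_2(2/s)}.$$

*Moreover, $\mathbb P(E^c)=0$ if $f_1=0$, and in general*

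$$\mathbb P(E^c)\le KD\left(\frac{e^{CT}}{\log^{1/4}(1/s)}\right)^n. \tag{16}$$

*Proof.* **Conditions [H1] and [H2].** By (14), $\|v^{(k)}\|^2\le2\mathcal E_0$ and $s\sum_k\|v^{(k)}\|^2\le\mathcal E_0$. For $k\le K$, the Cauchy–Schwarz inequality gives

$$\|x^{(k)}\|\le\|x^{(0)}\|+\sqrt{T\mathcal E_0}\le C\sqrt{Tn}.$$

Hence $\|\nabla f_0(x^{(k)})+p(x^{(k)})\|\le C\sqrt{Tn}$. Let $y$ be any trial point at an iteration $k<K$, and let $w=(y-x^{(k)})/s$. By (8) and (9), for $C_3$ large,

$$\|w-v^{(k)}\|\le sA\sqrt n,\qquad\|(y,w)\|\le A\sqrt n. \tag{17}$$

Together with [A4], this proves [H1] and [H2].

**Condition [H3].** For a fixed value $\ell$ of $L_k$, let $\Psi_\ell$ be the map $z^{(k)}\mapsto(y,w)$. It is the composition of the three maps

$$(x,v)\mapsto\big(x,\,v-s\nabla f_0(x)-sp(x)\big),\qquad(x,v)\mapsto(x,\beta_kv),\qquad(x,v)\mapsto(x+sv,v).$$

By Fubini's theorem, the first and the third preserve volume, even though $p$ may be discontinuous. Therefore

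$$\operatorname{vol}(\Psi_\ell^{-1}S)=\beta_k^{-n}\operatorname{vol}(S)\le e^{7sn}\operatorname{vol}(S).$$

Call $(\ell_0,\dots,\ell_k)$ *admissible* if it is a nondecreasing sequence of powers of two in $[1,2/s]$. Such a sequence is determined by the positions of its doublings. For each $k<K$ there are thus at most $D$ admissible sequences. By [A4] and a union bound,

$$\mathbb P\big(\Psi_{\ell_k}\circ\dots\circ\Psi_{\ell_0}(z^{(0)})\in S\text{ for some admissible sequence}\big)\le D\Lambda^{2n}e^{7Tn}\operatorname{vol}(S). \tag{18}$$

Every trial pair $(y,w)$, up to and including the first rejected one, has the form appearing in (18). Together with [A4] for $k=0$, this proves [H3] for $C_3$ large.

**The bound (16).** By (17), the first rejected pair belongs to

$$R=\big\{(y,w):\|(y,w)\|\le A\sqrt n,\ \ 2\|p(y)-p(y-sw)\|>\|w\|\big\}.$$

This set is empty if $f_1=0$. In general, set $\nu=\log^{-1/2}(1/s)$. A ball of radius $t\sqrt n$ in $\mathbb R^n$ has volume at most $(2\pi et^2)^{n/2}$. So the part of $R$ where $\|w\|^2\le\nu n$ has volume at most $(2\pi eA\sqrt\nu)^n$.

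On the rest of $R$, inequality (3) gives $\sum_i\chi_i(M_iy,M_iw)\ge\nu n/(16\Lambda^3)$, where

$$\chi_i(y',w')=\frac{\|\psi_i'(y')-\psi_i'(y'-sw')\|^2}{4\Lambda^2}\in[0,1].$$

Lemma 12 gives $\mathbb E\chi_i(\xi,\zeta)\le2m^{3/2}\sqrt s$. By Lemma 2, this part has volume at most $(Ce^{A^2/2}s^{c\nu})^n$. Since $s^{c\nu}=e^{-c/\nu}\le C\sqrt\nu$, we conclude that

$$\operatorname{vol}(R)\le\big(e^{CT}\sqrt\nu\big)^n.$$

Summing (18) over $k<K$ with $S=R$ proves (16). ∎

### A.2 Escape from local minimizers

We first show that, if $g$ is negligible, the energy decreases geometrically until it reaches the level $\varepsilon n$. Set

$$q=\lceil48\Lambda/s\rceil,\qquad T_0=qs\in[48\Lambda,48\Lambda+1],\qquad r=\frac\varepsilon{(1+T_0)^2}. \tag{19}$$

**Proposition 14.** *Suppose that [A1]–[A5] hold and that $4\Lambda h\le\varepsilon$. Assume that $E$ occurs and that $g$ is $r$-negligible. If $k_0+q+1\le K$ and $\mathcal E_{k_0}\ge\varepsilon n$, then*

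$$\mathcal E_{k_0+q+1}\le\big(1-(76\Lambda)^{-2}\big)\mathcal E_{k_0}.$$

*Proof.* Write $k_1=k_0+q$, $\mathcal E=\mathcal E_{k_0}$ and $\Delta=\mathcal E-\mathcal E_{k_1+1}$. By (14),

$$s\sum_{k=k_0}^{k_1}\|v^{(k)}\|^2\le\Delta\le\mathcal E. \tag{20}$$

For $k_0\le k\le k_1$, define

$$d_k=\nabla F_0(x^{(k)})+p(x^{(k)}),\qquad W_k=W(x^{(k)}),\qquad w_k=v^{(k)}+s\sum_{j=k_0}^{k-1}\nabla g(x^{(j)}).$$

By (5) and (19),

$$\|w_k\|\le\sqrt{2\mathcal E}+\sqrt{\varepsilon n}\le3\sqrt{\mathcal E}.$$

The functions $F-F^*$ and $f-\inf f$ differ by at most $2\Lambda hn\le\mathcal E/2$. Hence [A5] gives

$$\|W_k\|\le2\Lambda\sqrt{\mathcal E},\qquad\langle d_k,W_k\rangle\ge\frac{\mathcal E}2-\Delta-\|v^{(k)}\|^2. \tag{21}$$

Equation (15) can be written as $sd_k=w_k-w_{k+1}-s\mu_kv^{(k+1)}$. Take the scalar product with $W_k$ and sum by parts over $k_0\le k<k_1$:

$$s\sum_k\langle d_k,W_k\rangle=\langle w_{k_0},W_{k_0}\rangle-\langle w_{k_1},W_{k_1}\rangle+\sum_k\langle w_{k+1},W_{k+1}-W_k\rangle-s\sum_k\mu_k\langle v^{(k+1)},W_k\rangle.$$

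We have $\|W_{k+1}-W_k\|\le\Lambda s\|v^{(k+1)}\|$ and $\mu_k\le7$. By (20), $s\sum_k\|v^{(k+1)}\|\le\sqrt{T_0\Delta}$. Using (20) and (21) on the left-hand side as well, we obtain

$$T_0\Big(\frac{\mathcal E}2-\Delta\Big)-\Delta\le12\Lambda\mathcal E+17\Lambda\sqrt{T_0\Delta\mathcal E}.$$

Dividing by $T_0\ge48\Lambda$ yields

$$\frac{\mathcal E}4\le2\Delta+17\Lambda\sqrt{\Delta\mathcal E}\le19\Lambda\sqrt{\Delta\mathcal E}.$$

Thus $\Delta\ge\mathcal E/(76\Lambda)^2$. ∎

*Proof of Theorem 8.* Recall that $\mathcal E_0\le Cn$. There is therefore a deterministic integer $1\le J\le C\log(1/\varepsilon)$ such that

$$\big(1-(76\Lambda)^{-2}\big)^J\mathcal E_0\le\varepsilon n.$$

Set $K=J(q+1)$ and $T=Ks$, so that $1\le T\le C_4\log(1/\varepsilon)$. By Proposition 13, Condition 3 holds with $A^2\le C_3C_4\log(1/\varepsilon)$.

If the constant in (10) is large enough, then

$$4\Lambda h\le\varepsilon,\qquad r\log(1/h)\ge C_2A^2,\qquad T\le\log(1/s).$$

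The last inequality implies $KD\le e^{C\log^2(1/s)}$. By Theorem 6 and (16), outside an event whose probability is bounded by (12), the event $E$ occurs and $g$ is $r$-negligible. The second term of (12) comes only from (16).

In that case, (14) and at most $J$ applications of Proposition 14 give $\mathcal E_K\le\varepsilon n$. Inequality (14) remains valid after iteration $K$, whether or not trial points are rejected. Hence $f(x^{(k)})-\inf f\le\mathcal E_k\le\varepsilon n$ for all $k\ge K$. ∎

### A.3 Comparison with the unperturbed problem

*Proof of Theorem 10.* Let $K=\lfloor T/s\rfloor$, let $\bar v^{(k)}=(\bar x^{(k)}-\bar x^{(k-1)})/s$, and set

$$a_k=\|x^{(k)}-\bar x^{(k)}\|+\|v^{(k)}-\bar v^{(k)}\|.$$

Subtract from (15) its analogue for $F$, and sum over the iterations. If $g$ is $r$-negligible, then for $k\le K$,

$$a_k\le(1+T)\sqrt{rn}+(8+\Lambda)s\sum_{j\le k}a_j.$$

For $C_T$ large, we have $(8+\Lambda)s\le1/2$. The discrete Gronwall inequality then gives

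$$a_k\le2(1+T)e^{2(8+\Lambda)T}\sqrt{rn}.$$

Choose $r$ so that the right-hand side equals $\sqrt{\varepsilon n}$. The result follows from Proposition 13 and Theorem 6. ∎
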